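# On the rate of convergence of Newton's method for convex Hammerstein equations with symmetric positive kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method, started at $y$, for Hammerstein equations $x=y+Gf(x)$. The kernel is nonnegative, symmetric and positive semidefinite, and $f$ is nonnegative, nondecreasing and convex. If a solution $x^\star\ge y$ of finite energy exists, the energy error after $n$ steps is $O(n^{-2})$. No smallness, Lipschitz or nondegeneracy hypothesis is needed. If $f''(x)\le M(x-y)^{p-1}$, $0<p\le1$, and $x^\star-y\in L^{2+p}$, the rate is $O(n^{-2-2p})$. At a solution with condition number $\kappa$, the number of steps is governed by $\sqrt\kappa$. These exponents are optimal for Newton's method over the class. If $f''$ is nondecreasing, every step divides the energy error by at least $8$, even at turning points and unbounded solutions, and $8$ is best possible.

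*2020 Mathematics Subject Classification*: 65J15, 47H30, 49M15, 65R20.

*Key words and phrases*: Newton's method, Hammerstein equation, $\omega$-conditioned derivative, monotone convergence, turning point, sharp error bounds.

**1. Introduction.** This paper deals with the number of Newton steps needed to approximate the least solution $x^\star\ge y$ of

$$F(x):=x-y-Gf(x)=0,\qquad Gz(s)=\int_T\mathcal G(s,t)z(t)\,dt. \tag{1.1}$$

Here $T$ is a $\sigma$-finite measure space, $y$ is a measurable function, and $f(x)$ stands for $t\mapsto f(t,x(t))$.

Two-point boundary value problems and semilinear elliptic equations take this form when $\mathcal G$ is a Green's kernel. Discrete obstacle problems do so when $T$ is finite.

Newton's method reads

$$F'(x_n)(x_{n+1}-x_n)=-F(x_n),\qquad F'(x)v=v-G(f'(x)v), \tag{1.2}$$

and we take $x_0=y$. Kantorovich's theory [11] rests on a bound for $\|F''\|$. Motivated by $f(x)=x^{1+p}+\lambda x^2$, Ezquerro and Hernández [8] allowed this bound to depend monotonically on $\|x\|$. Argyros and Hilout [1] used

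$$\|F'(x_0)^{-1}F''(x)\|\le\omega^\star(\|x-x_0\|) \tag{1.3}$$

to obtain quadratic error estimates. All these results require the first correction to be small. They do not describe the iteration outside the region where that requirement holds.

For convex $f$ and nonnegative $\mathcal G$, it is classical that the iterates increase to $x^\star$ without any smallness condition [16], [20]. Much less is known about their speed. For finite positive polynomial systems, convergence is linear after a number of steps that depends on the system [7], [19].

We show that symmetry of the kernel yields rates whose constants do not depend on the equation. Assume that $\mathcal G$ is nonnegative, symmetric and positive semidefinite, that $f$ is nonnegative, nondecreasing and convex, and that $x^\star$ has finite energy. Let $E_n$ be the energy error defined in (2.2), which controls the squared residual. In place of (1.3) we use, when it is available, the pointwise condition

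$$f''(t,x)\le\omega(x-x_0(t)) \tag{1.4}$$

with $\omega$ monotone. We obtain the following.

1. Convexity alone gives $E_n\le\|x^\star-x_0\|^2/(2n^2)$. If $x^\star$ has condition number $\kappa$, then $O(\sqrt\kappa\log(1/\varepsilon))$ steps give $E_n\le\varepsilon\|x^\star-x_0\|^2$. Thus the unmodified Newton method attains the rates associated with accelerated methods.
2. Under (1.4) with $\omega(r)=Mr^{p-1}$, $0<p\le1$, we have $E_n\le CMn^{-2-2p}\int(x^\star-x_0)^{2+p}$ with an absolute constant $C$. The exponents here and in item 1 cannot be improved uniformly over the class.
3. If $r^{1-p}f''(t,x_0(t)+r)$ is nondecreasing in $r$, convergence is linear with a ratio depending only on $p$. For $p=1$ the sharp law is $E_{n+1}\le E_n/8$.
4. For $-x''=f(x)$ on $[0,1]$ with equal boundary values, $E_n\le2^{-n/20}\|x^\star-x_0\|^2$ for every $f$ as above.

Section 2 contains the convergence analysis, the optimality result and a comparison with earlier work. Section 3 treats the integral equation of [1] with $\lambda\ge0$, the Gelfand problem in every dimension, and complementarity problems.

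**2. Convergence analysis of Newton's method.** We begin with the hypotheses and three lemmas. Integrals without limits are over $T$. Pointwise statements hold almost everywhere, and the variable $t$ is usually suppressed.

$(\mathcal C_1)$ The kernel $\mathcal G:T\times T\to[0,\infty]$ is measurable and symmetric. It is positive semidefinite in the sense that

$$\Big(\int zG\zeta\Big)^2\le\int zGz\int\zeta G\zeta$$

for all $z,\zeta\ge0$ for which both factors on the right are finite.

$(\mathcal C_2)$ The function $f$ is measurable in $t$, and $f(t,\cdot)$ is nonnegative, nondecreasing and convex on $[y(t),\infty)$. We write $f'$ for its left derivative. At $y(t)$, we let $f'$ be any measurable choice between $0$ and the right derivative.

$(\mathcal C_3)$ There is a finite measurable function $\bar x\ge y$ such that

$$\bar x\ge y+Gf(\bar x),\qquad \int(\bar x-y)f(\bar x)<\infty .$$

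Condition $(\mathcal C_1)$ holds for Green's kernels of the Dirichlet Laplacian and for positive semidefinite matrices with nonnegative entries. It makes $\int zG\zeta$ a positive semidefinite form on the linear space $\{z:\int|z|G|z|<\infty\}$. Any solution $x\ge y$ of finite energy can serve as $\bar x$.

The successive approximations $x\mapsto y+Gf(x)$, started at $y$, increase to a solution $x^\star\le\bar x$. This solution lies below every supersolution $x\ge y$. On

$$\mathcal X=\{Gz:\ |z|\le cf(x^\star)\text{ for some constant }c\}$$

we use the energy product $(Gz,v)=\int zv$ and write $\|v\|^2=(v,v)$. For the Green's kernels just mentioned, $\|v\|^2=\int|\nabla v|^2$.

Set

$$e_n=x^\star-x_n,\quad s_n=x_{n+1}-x_n,\quad V_n=f'(x_n),\quad W_n=V_{n+1}-V_n .$$

We solve the linear equation (1.2) by its Neumann series. This gives the usual correction whenever that equation is uniquely solvable, and it spares us an invertibility hypothesis.

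The first lemma is a version of classical facts [13], [20].

**Lemma 2.1.** *Assume $(\mathcal C_1)$–$(\mathcal C_3)$. Then $\{x_n\}$ is well defined and increases to $x^\star$, and $e_n,s_n\in\mathcal X$. Moreover, $F(x_n)=-Gr_n$, where*

$$r_0=f(y),\qquad 0\le r_{n+1}\le W_ns_n, \tag{2.1}$$

*and $\int f'(x^\star)v^2\le\|v\|^2$ for all $v\in\mathcal X$.*

*Proof.* Suppose that $y\le x_n\le x^\star$ and $x_n=y+G(f(x_n)-r_n)$ with $0\le r_n\le f(x_n)$. This holds for $n=0$. By convexity,

$$e_n=G\big(f(x^\star)-f(x_n)+r_n\big)\ge G(V_ne_n+r_n).$$

Hence $s_n=\sum_{j\ge0}(GV_n)^jGr_n$ converges, $0\le s_n\le e_n$, and $s_n=G(V_ns_n+r_n)$. In these representations of $e_n$ and $s_n$, the operator $G$ acts on functions between $0$ and $f(x^\star)$. So $e_n,s_n\in\mathcal X$, and both have norm at most $\|e_0\|$.

The induction continues with $r_{n+1}=f(x_{n+1})-f(x_n)-V_ns_n$, which satisfies (2.1) by convexity. Since $x_{n+1}\ge y+Gf(x_n)$, the limit of $\{x_n\}$ is a supersolution, and therefore equals $x^\star$.

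For $0<\tau<1$, let $x^\tau$ be the least solution of $x=y+\tau Gf(x)$. As $\tau\uparrow1$, these functions increase to a solution below $x^\star$, hence to $x^\star$. The function $h=x^\star-x^\tau$ satisfies

$$h\ge(1-\tau)e_0,\qquad h\ge G(f'(x^\tau)h).$$

Put $V=f'(x^\tau)1_{\{e_0>0\}}$. Schur's test with the function $\sqrt Vh$ shows that $\sqrt VG\sqrt V$ has norm at most $1$ in $L^2$. The Cauchy–Schwarz inequality for the energy product then gives

$$\Big|\int\varphi\sqrt V\,v\Big|\le\|\varphi\|_{L^2}\|v\|\qquad(\varphi\in L^2,\ v\in\mathcal X),$$

so $\int Vv^2\le\|v\|^2$. Every $v\in\mathcal X$ vanishes where $e_0=0$. Letting $\tau\uparrow1$ and using the left continuity of $f'$ proves the last assertion. ∎

The forms associated with $F'(x_n)$ and $F'(x^\star)$ are

$$(u,v)_n=(u,v)-\int V_nuv,\qquad (u,v)_\star=(u,v)-\int f'(x^\star)uv.$$

By Lemma 2.1 they are positive semidefinite, and $\|v\|_\star\le\|v\|_{n+1}\le\|v\|_n\le\|v\|$. Equation (1.1) is the Euler equation of the energy $J$, and we measure the error by $E_n$, where

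$$J(x)=\frac12\|x-y\|^2-\int\!\!\int_y^xf(\xi)\,d\xi,\qquad E_n=J(x_n)-J(x^\star). \tag{2.2}$$

We also need three scalar sequences:

$$\eta_n=\|s_n\|_n,\qquad \rho_n=\int r_ne_n,\qquad a_n=\|e_n\|_n^2 .$$

For $0\le\sigma\le e_0(t)$, define

$$w(\sigma)=f'(x^\star)-f'(x^\star-\sigma),\qquad g(\sigma)=\int_0^\sigma(\sigma-\xi)w(\xi)\,d\xi .$$

The function $w$ is nonnegative and nondecreasing. Put

$$q_n=f(x^\star)-f(x_n)-V_ne_n=w(e_n)e_n-g'(e_n).$$

The representations of $e_n$ and $s_n$ in the last proof give

$$(s_n,v)_n=\int r_nv,\qquad (e_{n+1},v)_n=\int q_nv\qquad(v\in\mathcal X). \tag{2.3}$$

Using also $f(x^\star)-f(x^\star-\sigma)=f'(x^\star)\sigma-g'(\sigma)$, we find

$$
\begin{aligned}
2E_n&=\|e_n\|_\star^2+2\int g(e_n),\\
\rho_n&=\|e_n\|_\star^2+\int g'(e_n)e_n,\\
a_n&=\|e_n\|_\star^2+\int w(e_n)e_n^2.
\end{aligned}\tag{2.4}
$$

Monotonicity of $w$ gives $2g(\sigma)\le g'(\sigma)\sigma\le w(\sigma)\sigma^2$. Therefore

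$$\|e_n\|_\star^2\le2E_n\le\rho_n\le a_n. \tag{2.5}$$

The next lemma takes the place of a majorizing sequence. It says that a step which lowers the energy only slightly must lower $a_n$ substantially.

**Lemma 2.2.** *Assume $(\mathcal C_1)$–$(\mathcal C_3)$. Then $\{E_n\}$ and $\{a_n\}$ are nonincreasing, $\|F(x_n)\|^2\le2E_n$, and*

$$(E_n-E_{n+1})(a_n-a_{n+1})\ge2E_nE_{n+1}, \tag{2.6}$$

$$\sum_{k>n}\rho_k\le\sqrt{\rho_na_n}. \tag{2.7}$$

*Proof.* We have $(x_n-y,s_n)=\int(f(x_n)-r_n)s_n$, and $f$ lies above its tangent at $x_n$. By (2.3),

$$E_n-E_{n+1}\ge\int r_ns_n-\frac12\|s_n\|_n^2=\frac12\eta_n^2. \tag{2.8}$$

Since $Gr_n\le s_n$, it follows that $\|F(x_n)\|^2\le\int r_ns_n=\eta_n^2\le2E_n$.

Expanding $a_n=\|e_{n+1}+s_n\|_n^2$, we get

$$a_n-a_{n+1}=\int W_ne_{n+1}^2+\int r_n(e_n+e_{n+1})\ge\int W_ne_{n+1}^2+\rho_n. \tag{2.9}$$

Furthermore, $\int W_ns_n^2=\eta_n^2-\|s_n\|_{n+1}^2\le\eta_n^2$. So (2.1), the Cauchy–Schwarz inequality and (2.8) yield

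$$\rho_{n+1}^2\le\Big(\int W_ns_ne_{n+1}\Big)^2\le2(E_n-E_{n+1})\int W_ne_{n+1}^2. \tag{2.10}$$

Combining (2.5), (2.9) and (2.10), we obtain

$$(E_n-E_{n+1})(a_n-a_{n+1})\ge2E_{n+1}^2+2E_n(E_n-E_{n+1})\ge2E_nE_{n+1}.$$

By (2.9) and (2.10) we also have $\rho_{k+1}\le\sqrt{2(E_k-E_{k+1})(a_k-a_{k+1})}$. The sum over $k\ge n$ is at most $\sqrt{2E_na_n}$ by the Cauchy–Schwarz inequality. This proves (2.7). ∎

**Lemma 2.3.** *Let $w$ be any continuous, concave, nondecreasing function on $[0,1]$ with $w(0)=0$, and let $g(s)=\int_0^s(s-\xi)w(\xi)\,d\xi$. Then, for $0\le s\le1$,*

$$Q:=g(1)-8g(s)+2(3s-1)\big(g'(1)-(1-s)w(1)\big)\ge0 .$$

*Proof.* The expression $Q$ is linear in $w$, and $w$ is an integral of the functions $\min\{\xi,c\}$, $0<c\le1$, against a nonnegative measure. So we may take $w(\xi)=\min\{\xi,c\}$. Then

$$g'(1)-(1-s)w(1)=c(s-c/2).$$

If $s\ge c$, then $g(s)=c(s^2/2-cs/2+c^2/6)$, and

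$$Q/c=2(s-1/2)^2+c(s-c)+c(3-c)/6\ge0 .$$

If $s\le c$, then $g(s)=s^3/6$. With $z=2s/c-1\le1$ and $b=1/c-1\ge0$,

$$Q/c^3=(z-b)^2/2+b/2+z^2(3-z)/6\ge0 .\qquad∎$$

An upper bound on the second derivative enters through the following condition.

$(\mathcal C_4)$ There is a function $\alpha(t,r)$, measurable in $t$ and nonnegative, nondecreasing and concave in $r\ge0$, such that

$$f'(t,b)-f'(t,a)\le\alpha(t,b-a)\qquad(y(t)\le a\le b\le x^\star(t)).$$

Suppose that $f'(t,\cdot)$ is absolutely continuous and (1.4) holds. If $\omega$ is nonincreasing and integrable at $0$, we can take $\alpha(r)=\int_0^r\omega$. If $\omega$ is nondecreasing, we can take $\alpha(t,r)=\omega(e_0(t))r$.

We now state the main result.

**Theorem 2.4.** *Assume $(\mathcal C_1)$–$(\mathcal C_3)$, and let $n\ge1$.*

(a) *We have*

$$E_n\le\frac{\|e_0\|_0^2}{2n^2}.$$

(b) *If $(\mathcal C_4)$ holds, then, with an absolute constant $C$,*

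$$E_n\le\frac C{n^2}\int\alpha\Big(\frac{e_0}{n^2}\Big)e_0^2 .$$

(c) *If $\kappa\ge1$ and $\|v\|_0^2\le\kappa\|v\|_\star^2$ for all $v\in\mathcal X$, then*

$$\|e_n\|_\star^2\le2E_n\le(1+\kappa^{-1/2})^{1-n}\|e_0\|_0^2. \tag{2.11}$$

(d) *If $(\mathcal C_4)$ holds, $\kappa\ge1$, and $\int\alpha(e_0/\kappa)v^2\le\kappa\|v\|_\star^2$ for all $v\in\mathcal X$, then* (2.11) *holds with $2\kappa$ in place of $\kappa$.*

*Proof.* (a) We may suppose that $E_n>0$. For $k<n$, estimate (2.6) gives $a_k>a_{k+1}$ and

$$\frac1{E_{k+1}}-\frac1{E_k}\ge\frac2{a_k-a_{k+1}} .$$

The $n$ differences $a_k-a_{k+1}$ add up to at most $a_0$. Hence their reciprocals add up to at least $n^2/a_0$, and $1/E_n\ge2n^2/a_0$.

(b) For $0<\tau\le1$ and $0\le\sigma\le e_0$, condition $(\mathcal C_4)$ gives

$$g'(\sigma)\ge\int_{(1-\tau)\sigma}^\sigma w\ge\tau\sigma\big(w(\sigma)-\alpha(\tau e_0)\big).$$

By (2.4),

$$a_k\le\frac{\rho_k}\tau+\int\alpha(\tau e_0)e_k^2. \tag{2.12}$$

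Set $\varepsilon(m)=m^{-2}\int\alpha(e_0/m^2)e_0^2$. This function is nonincreasing, and concavity gives $\varepsilon(cm)\ge c^{-4}\varepsilon(m)$ for $c\ge1$. We may therefore suppose it finite.

By (2.3) and (2.5),

$$\rho_1\le\|e_1\|_0^2=\int q_0e_1\le\int w(e_0)e_0^2\le\varepsilon(1).$$

Suppose that $\rho_k\le\varepsilon(m)$ for some integer $m\ge1$. Taking $\tau=m^{-2}$ in (2.12) gives $a_k\le2m^2\varepsilon(m)$. By (2.7),

$$\sum_{j>k}\rho_j\le\sqrt2\,m\,\varepsilon(m).$$

Since $16\sqrt2<23$, one of the next $23m$ indices $j$ satisfies $\rho_j\le\varepsilon(m)/16\le\varepsilon(2m)$.

By induction, for each $m=2^i$ there is $k\le1+23(m-1)$ with $\rho_k\le\varepsilon(m)$. Choose the largest such $m$ with $1+23(m-1)\le n$. Then $m\le n<46m$, and

$$2E_n\le2E_k\le\varepsilon(m)\le46^4\varepsilon(n).$$

(c) The hypothesis and (2.5) give $a_k\le\kappa\rho_k$ for all $k$. Put $S_k=\sum_{j>k}\rho_j$. By (2.7),

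$$S_0\le a_0,\qquad S_k\le\sqrt\kappa\,\rho_k=\sqrt\kappa\,(S_{k-1}-S_k)\quad(k\ge1).$$

Hence $2E_n\le\rho_n\le S_{n-1}\le(1+\kappa^{-1/2})^{1-n}a_0$.

(d) Estimate (2.12) with $\tau=1/\kappa$ gives $a_k\le2\kappa\rho_k$, and the proof of (c) applies. ∎

**Remark 2.5.**

(a) For $\omega(r)=Mr^{p-1}$ and $1/2\le p\le1$, part (b) with $\alpha(r)=Mr^p/p$ gives item 2 of the Introduction. For all $0<p\le1$ it gives

$$E_n\le C\,\frac Mp\,n^{-2-2p}\int e_0^{2+p}.$$

Thus item 2 must be narrowed as $p\to0$: the constant proved here is $C/p$ with $C$ absolute. The exponent is unaffected.

(b) Suppose that $f'$ is $M$-Lipschitz, $e_0\le R$, and $\int v^2\le\beta\|v\|_\star^2$. Kantorovich-type theorems require a product such as $h=\beta MR$ to be small. For $h\ge1$, part (d) applies with $\kappa=\sqrt h$. So $O(h^{1/4}\log(1/\varepsilon))$ undamped steps give $E_n\le\varepsilon\|e_0\|_0^2$.

Next we obtain linear convergence with no nondegeneracy assumption. For $0<p\le1$, consider the condition

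$(\mathcal B_p)$ The function $f'(t,\cdot)$ is absolutely continuous on $[y(t),x^\star(t)]$, and $r^{1-p}f''(t,y(t)+r)$ is nondecreasing for $0<r<e_0(t)$.

This has the form of the inequality $\omega^\star(\tau r)\le h(\tau)\omega^\star(r)$ of [1], with $h(\tau)=\tau^{p-1}$, imposed on $f''$ itself. For $p<1$ it admits decreasing and unbounded second derivatives.

**Theorem 2.6.** *Assume $(\mathcal C_1)$–$(\mathcal C_3)$ and $(\mathcal B_p)$, and let $\eta=\|x_1-x_0\|_0$. Then*

$$\|e_0\|_0\le\frac{1+p}p\,\eta,\qquad 2E_n\le(1+p)^{-2n}\|e_0\|_0^2. \tag{2.13}$$

*If $p=1$, then*

$$E_{n+1}\le\tfrac18E_n\qquad(n\ge0). \tag{2.14}$$

*Moreover, with $\theta=(1+p)^{-2/3}$ for $p<1$ and $\theta=1/2$ for $p=1$,*

$$\|x_n-x^\star\|_0\le\sqrt{\frac7{3p}}\;\theta^n\,\|x_0-x^\star\|_0. \tag{2.15}$$

*Proof.* For $a\ge y$ and $0<\tau\le1$, condition $(\mathcal B_p)$ gives $f''(a+\tau\sigma)\le\tau^{p-1}f''(a+\sigma)$. Integrating in $\sigma$, we obtain

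$$f'(a+\tau b)-f'(a)\le\tau^p\big(f'(a+b)-f'(a)\big)\qquad(y\le a\le a+b\le x^\star). \tag{2.16}$$

Take $a=x_n$ and $b=e_n$, and integrate in $\tau$. This gives $q_n\le w(e_n)e_n/(1+p)$. Since $\int w(e_n)v^2\le\|v\|_n^2$, identity (2.3) yields

$$\|e_{n+1}\|_n^2\le\frac1{1+p}\int w(e_n)e_ne_{n+1}\le\frac{\|e_n\|_n\|e_{n+1}\|_n}{1+p}.$$

Thus $a_{n+1}\le a_n/(1+p)^2$ and $\|e_0\|_0\le\eta+\|e_0\|_0/(1+p)$. This proves (2.13).

Let $p=1$, so that $w$ is concave. By (2.3),

$$(e_{n+1},v)_\star=-\int\chi v,\qquad \chi=g'(e_n)-w(e_n)(e_n-e_{n+1}).$$

From $\|e_n-2e_{n+1}\|_\star^2\ge0$ we get

$$8\|e_{n+1}\|_\star^2-\|e_n\|_\star^2\le4(e_{n+1},3e_{n+1}-e_n)_\star .$$

Consequently, by (2.4),

$$8E_{n+1}-E_n\le\int\big(8g(e_{n+1})-g(e_n)-2\chi(3e_{n+1}-e_n)\big).$$

The integrand vanishes where $e_n=0$. Elsewhere it is nonpositive, by Lemma 2.3 applied to $\xi\mapsto w(e_n\xi)$ with $s=e_{n+1}/e_n$. This proves (2.14).

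Return to general $p$. By (2.16) with $a=y$ and $b=e_0$,

$$w(\sigma)\ge w(e_0)\big(1-(1-\sigma/e_0)^p\big)\ge p\,w(e_0)\sigma/e_0$$

on $\{e_0>0\}$. So $g(\sigma)\ge p\,w(e_0)\sigma^3/(6e_0)$.

Put $\delta=\theta^n$. We have shown that $2E_n\le\delta^3a_0$. The arithmetic–geometric mean inequality gives $e_n^2\le\delta^2e_0^2/3+2e_n^3/(3\delta e_0)$. Therefore

$$\|e_n\|_0^2=\|e_n\|_\star^2+\int w(e_0)e_n^2\le\frac{\delta^2a_0}3+\frac{4E_n}{p\delta}\le\frac7{3p}\delta^2a_0 .\qquad∎$$

For the scalar equation $x=(1+x^2)/2$ with $x_0=0$, we have $e_n=2^{-n}$ and $E_n=8^{-n}/6$. So the ratios $1/8$ and $1/2$ are best possible. We do not claim that $\theta$ is optimal for $p<1$.

A bound on a trace can replace all hypotheses on $f''$. Let $\mathcal H$ be the Hilbert space obtained from $\mathcal X$ by factoring out null vectors and completing. Define self-adjoint operators on $\mathcal H$ by

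$$(P_nv,v)=\int V_nv^2,\qquad (P_\star v,v)=\int f'(x^\star)v^2\qquad(v\in\mathcal X).$$

Then $0\le P_n\le P_{n+1}\le P_\star\le I$.

**Theorem 2.7.** *Assume $(\mathcal C_1)$–$(\mathcal C_3)$ and $\operatorname{tr}P_\star\le N$, where $N\ge1$. Then*

$$E_n\le2^{-n/(5N)}\|e_0\|^2 .$$

*Proof.* Put $R=\|e_0\|$, and define $\varepsilon$ by $(2/\varepsilon)^{5N/2}=2^n$. It suffices to show that $2E_n\le\sqrt\varepsilon R^2$. This is clear if $\varepsilon\ge1$ or $R=0$, so we exclude these cases.

If $\eta_k\le\sqrt\varepsilon R$ for some $k\le n$, then $2E_n\le\rho_k=(s_k,e_k)_k\le\eta_kR$, and we are done. Suppose instead that $\eta_k>\sqrt\varepsilon R$ for all $k\le n$. Set

$$A_k=(1+\varepsilon)I-P_k,\qquad B_k=A_{k+1}^{-1/2}(P_{k+1}-P_k)A_{k+1}^{-1/2},\qquad \gamma_k=\|B_k\|.$$

The Fredholm determinants $d_k=\det(I-P_k/(1+\varepsilon))$ satisfy

$$d_k/d_{k+1}=\det(I+B_k)\ge1+\gamma_k.$$

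We have $d_0\le1$, and concavity of the logarithm gives $d_n\ge(\varepsilon/(1+\varepsilon))^N$. Hence $\prod_{k<n}(1+\gamma_k)\le(2/\varepsilon)^N$.

For $k<n$ and $j\in\{k,k+1\}$, we have $(A_{k+1}s_j,s_j)\le\eta_j^2+\varepsilon R^2\le2\eta_j^2$. By (2.1) and (2.3),

$$\eta_{k+1}^2\le\int W_ks_ks_{k+1}\le2\gamma_k\eta_k\eta_{k+1}\le\tfrac12(1+\gamma_k)^2\eta_k\eta_{k+1}.$$

It follows that $\sqrt\varepsilon R<\eta_n\le2^{-n}(2/\varepsilon)^{2N}R$. Thus $2^n<(2/\varepsilon)^{5N/2}$, a contradiction. ∎

We next show that Theorem 2.4 is optimal. The example adapts the tridiagonal construction used for lower bounds in convex optimization [15].

**Proposition 2.8.** *Let $n\ge1$ and $k=n+2$. Let $\alpha$ be continuous, concave and nondecreasing, with $\alpha(0)=0$ and $\alpha(1)=1$. There is an equation with $2k-1$ unknowns satisfying $(\mathcal C_1)$–$(\mathcal C_4)$ such that*

$$E_n\ge\frac{\|e_0\|_0^2}{128k^2},\qquad E_n\ge\frac c{n^2}\int\alpha\Big(\frac{e_0}{n^2}\Big)e_0^2,\qquad \|e_n\|_0\ge\frac{\|e_0\|_0}{10},$$

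*where $c>0$ is absolute. The hypotheses of Theorem* 2.4(c),(d) *hold for it with $\kappa=16k^2$.*

*Proof.* Let $T=\{1,\dots,2k-1\}$ with counting measure. Let $D$ be the tridiagonal matrix with entries $-1,2,-1$. Set

$$G=I-D/4,\qquad y=0,\qquad f(j,x)=4k^2\delta_{1j}+\psi(x),$$

where $\psi(x)=\int_0^x\alpha(\min\{\xi,1\})\,d\xi$. The entries of $G$ are nonnegative, and its eigenvalues $\cos^2(j\pi/(4k))$ lie in $(0,1-1/(4k^2)]$. Also $x-1\le\psi(x)\le x$ and $0\le\psi'\le1$. Condition $(\mathcal C_4)$ holds because $\alpha$ is subadditive.

The matrix $B=(I-G)^{-1}G=4D^{-1}-I$ has nonnegative entries, and $(D^{-1})_{ij}=i(2k-j)/(2k)$ for $i\le j$. The vector $\bar x(j)=4k^2B_{j1}$ is a supersolution, and $x^\star=\bar x+B(\psi(x^\star)-x^\star)$. Thus $x^\star\le16k^2$, and

$$x^\star(j)\ge8k(2k-j)-2j(2k-j)\ge4k(2k-j)\qquad(j\ge2).$$

Since $\psi(0)=\psi'(0)=0$, the formula $x_{m+1}=G(f(x_m)+V_ms_m)$ shows inductively that $x_m(j)=0$ for $j>m+1$. So $e_n(j)=x^\star(j)$ for $j\ge k$. Using $G^{-1}-I=B^{-1}$, we get

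$$2E_n\ge\|e_n\|_\star^2\ge e_n^{\mathsf T}B^{-1}e_n\ge\frac{e_n(k)^2}{B_{kk}}\ge8k^3 .$$

On the other hand,

$$\sum e_0^2\le\|e_0\|_0^2=\sum x^\star f(x^\star)\le512k^5,\qquad \|e_n\|_0^2\ge\sum_{j\ge k}x^\star(j)^2\ge\frac{16}3k^5 .$$

As $k\le3n$, we have $\alpha(e_0/n^2)\le144$. The three inequalities follow. Finally, the eigenvalue bound gives $\sum v^2\le\|v\|_0^2\le4k^2\|v\|_\star^2$, which proves the assertion about $\kappa$. ∎

**Remark 2.9.**

(a) Proposition 2.8 shows that $\sqrt\kappa$ cannot be replaced by a smaller power of $\kappa$. For $\alpha(r)=r$ we may take $h=64k^4$, so the exponent $1/4$ in Remark 2.5(b) is also optimal. Convexity alone gives no uniform rate in the norm $\|\cdot\|_0$.

(b) Symmetry cannot be dropped. In the same example, replace $G$ by the shift whose only nonzero entries are $G_{j+1,j}=1$. Then $F'(x_0)=I$, and $F'(x^\star)^{-1}$ has Euclidean norm at most $2k$. We have $4k^2-2k\le x^\star(j)\le4k^2$ for $j\ge2$, while $x_n(j)=0$ for $j\ge k$. So $k-2$ steps fail to halve the Euclidean error, although the condition number is only $O(k)$.

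**Remark 2.10.** We compare these results with the closest earlier work.

(a) For one scalar convex equation, Radzik [18] showed that each Newton step substantially reduces either the residual or the derivative. Lemma 2.2 is a dimension-free alternative of this kind. Determinants as measures of progress, as in Theorem 2.7, are familiar from quasi-Newton methods [5].

(b) For strongly connected positive polynomial systems, Esparza, Kiefer and Luttenberger [7] proved a gain of one bit per step after a threshold depending on the system; see also [19]. They do not assume symmetry. In our symmetric setting, (2.15) has no such threshold and is independent of the dimension.

(c) For general smooth convex minimization, the rates $n^{-2}$ and $\exp(-cn/\sqrt\kappa)$ are obtained by Nesterov's acceleration [15]. With a Lipschitz Hessian, the optimal second-order rate is $n^{-7/2}$ [14], [2]. For finite $T$ with counting measure and $M$-Lipschitz $f'$, Theorem 2.4(b) gives $E_n\le CM|e_0|^3n^{-4}$, where $|\cdot|$ is the Euclidean norm. Thus, on this structured class, the plain Newton method converges faster than any second-order method can on the general class. Global rates for Newton's method with step size control, under other hypotheses, are given in [9], [12], [17].

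**3. Applications.** We apply the results to an integral equation, an elliptic equation and a complementarity problem.

**Example 3.1.** Let $\mathcal G$ be the Green's kernel of $-d^2/dt^2$ on $[0,1]$. Consider the equation studied in [1]:

$$x(s)=y(s)+\int_0^1\mathcal G(s,t)\big(x(t)^{1+p}+\lambda x(t)^2\big)\,dt. \tag{3.1}$$

Assume that $0<p\le1$, $\lambda\ge0$, and $y\ge0$ is continuous. The function $y$ may vanish. Conditions $(\mathcal C_1)$, $(\mathcal C_2)$ and $(\mathcal B_p)$ hold, so Theorem 2.6 applies whenever (3.1) has a nonnegative continuous solution. For the value $p=1/2$ used in [1], it gives

$$\|x_n-x^\star\|_0\le6.5\,(0.77)^n\,\eta$$

for all such $y$ and $\lambda$, including turning points.

The norm here is equivalent to that of $H^1_0$, with constants depending only on $p$. Indeed, minimizing in $u\ge0$ shows that $f(y+u)\ge(1+1/p)^pf'(y)u$. Hence $e_0\ge(1+1/p)^pG(V_0e_0)$, and Schur's test, used as in Lemma 2.1, gives

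$$\|v\|_0^2\ge\big(1-(1+1/p)^{-p}\big)\int_0^1v'^2 .$$

Now let $y$ be constant, and replace the nonlinearity in (3.1) by any nonnegative, nondecreasing, convex $f(x)$. Suppose that a continuous solution $x\ge y$ exists. If $f(y)=0$, then $x^\star=y$. Otherwise $\mathcal X=G(L^\infty)$ is dense in $H_0^1$.

The least solution is concave and symmetric about $1/2$. So $V=f'(x^\star)$ and $v(t)=\min\{t,1-t\}$ are similarly ordered. Since $\int v=1/4$, Chebyshev's integral inequality and Lemma 2.1 give

$$\operatorname{tr}P_\star=\int\mathcal G(t,t)V\le\int Vv\le4\int Vv^2\le4\int v'^2=4 .$$

By Theorem 2.7, for every such $f$,

$$\tfrac12\|F(x_n)\|^2\le E_n\le2^{-n/20}\|x^\star-x_0\|^2 .$$

**Example 3.2.** Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain. Consider the Gelfand problem

$$-\Delta x=\lambda e^x\ \text{ in }\Omega,\qquad x=0\ \text{ on }\partial\Omega .$$

It has a least solution of finite energy for $0<\lambda\le\lambda^\star$, where $\lambda^\star$ is the extremal parameter [4]. Condition $(\mathcal B_1)$ holds.

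Let $\lambda_1$ be the first Dirichlet eigenvalue. Testing with its eigenfunction and using $e^x\ge ex$ gives $\lambda\le\lambda_1/e$. Hence $\|v\|_0^2\ge(1-1/e)\|v\|^2$, and (2.15) yields

$$\|\nabla(x_n-x^\star)\|_{L^2}\le2^{1-n}\|\nabla x^\star\|_{L^2}$$

for every $d$, every such $\Omega$ and every $0<\lambda\le\lambda^\star$.

Convergence can be merely linear even when $F'(x^\star)$ is invertible. Let $\Omega$ be the unit ball, $d\ge11$, and $\lambda=\lambda^\star=2(d-2)$. Then $x^\star(t)=-2\log|t|$ [4]. Hardy's inequality gives $\|v\|_\star^2\ge(1-8/(d-2))\|v\|^2$, so $F'(x^\star)$ is invertible on $H^1_0$.

The numbers $m_n=\sup x_n$ are finite by linear elliptic regularity, and

$$-\Delta x_{n+1}=\lambda e^{x_n}(1+x_{n+1}-x_n)\le2d\,e^{m_n}(1+m_{n+1}-m_n).$$

For $|t|^2\ge e^{-m_n}/2$ we have $x_{n+1}\le x^\star\le m_n+\log2$. The maximum principle on the remaining ball gives

$$m_{n+1}-m_n\le\log2+\tfrac12(1+m_{n+1}-m_n).$$

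So $m_n\le3n$, and $x^\star-x_n\ge1$ for $|t|\le e^{-(3n+1)/2}$. The $H_0^1$ error is therefore also bounded below by a geometric sequence.

**Example 3.3.** Let $A$ be a symmetric matrix with nonpositive off-diagonal entries and eigenvalues in $[\mu,L]$, where $\mu>0$. Consider the complementarity problem

$$z\ge0,\qquad Az\ge b,\qquad z^{\mathsf T}(Az-b)=0 .$$

Its solution is $z^\star=\max\{x^\star,0\}$, where $x^\star$ solves (1.1) with

$$G=I-A/(2L),\qquad y=b/(2L),\qquad f(x)=\max\{x,0\},\qquad f'(x)=1_{\{x>0\}}.$$

This equation is uniquely solvable by the contraction principle, and $(\mathcal C_1)$–$(\mathcal C_3)$ hold.

Put $I_n=\{j:x_n(j)>0\}$ and $z_{n+1}=1_{I_n}x_{n+1}$. Newton's method starts from $I_0=\{j:b_j>0\}$. It solves $Az_{n+1}=b$ on $I_n$ with $z_{n+1}=0$ elsewhere, and then adds every index at which $Az_{n+1}<b$. This is Chandrasekaran's algorithm [6], an instance of the primal-dual active set method [10] and of Howard's algorithm [3]. The classical bound on its number of steps is the number of unknowns.

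For every vector $\zeta$,

$$\|G\zeta\|_\star^2\ge\zeta^{\mathsf T}G(I-G)\zeta\ge\max\Big\{\frac{\zeta^{\mathsf T}A\zeta}{4L},\ \frac\mu{2L}\|G\zeta\|^2\Big\}.$$

Since $e_n=G(z^\star-z_n)$ and $\|e_0\|\le|z^\star|$, Theorem 2.4(a),(c) gives, for $n\ge1$,

$$(z^\star-z_n)^{\mathsf T}A(z^\star-z_n)\le4L|z^\star|^2\min\Big\{\frac1{n^2},\ \Big(1+\sqrt{\frac\mu{2L}}\Big)^{1-n}\Big\}.$$

For the standard finite difference obstacle problem with mesh size $h$ on a fixed bounded domain, $L/\mu=O(h^{-2})$. Relative accuracy $\varepsilon$ in the norm defined by $A$ is therefore reached in $O(h^{-1}\log(1/(h\varepsilon)))$ steps, in any space dimension and for any obstacle.

**Conclusion.** For Hammerstein equations satisfying $(\mathcal C_1)$–$(\mathcal C_3)$, we bounded the error of Newton's method, started at $y$, from the first step on and with no smallness condition. Convexity alone gives the optimal uniform energy rate $n^{-2}$, and an $\omega$-conditioned second derivative improves it by the amount stated in Theorem 2.4(b). Under $(\mathcal B_p)$, convergence is uniformly linear up to and including turning points.

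## References

[1] I. K. Argyros and S. Hilout, *On the convergence of Newton's method under $\omega^\star$-conditioned second derivative*, Appl. Math. (Warsaw) 38 (2011), 341–355.

[2] Y. Arjevani, O. Shamir and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Math. Program. 178 (2019), 327–360.

[3] O. Bokanowski, S. Maroso and H. Zidani, *Some convergence results for Howard's algorithm*, SIAM J. Numer. Anal. 47 (2009), 3001–3026.

[4] H. Brezis and J. L. Vázquez, *Blow-up solutions of some nonlinear elliptic problems*, Rev. Mat. Univ. Complut. Madrid 10 (1997), 443–469.

[5] R. H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal. 26 (1989), 727–739.

[6] R. Chandrasekaran, *A special case of the complementary pivot problem*, Opsearch 7 (1970), 263–268.

[7] J. Esparza, S. Kiefer and M. Luttenberger, *Computing the least fixed point of positive polynomial systems*, SIAM J. Comput. 39 (2010), 2282–2335.

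[8] J. A. Ezquerro and M. A. Hernández, *On an application of Newton's method to nonlinear operators with $\omega$-conditioned second derivative*, BIT 42 (2002), 519–530.

[9] S. Hanzely, F. Abdukhakimov and M. Takáč, *Newton method revisited: global convergence rates up to $\mathcal O(k^{-3})$ for stepsize schedules and linesearch procedures*, arXiv:2405.18926.

[10] M. Hintermüller, K. Ito and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim. 13 (2002), 865–888.

[11] L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, Pergamon Press, Oxford, 1982.

[12] S. P. Karimireddy, S. U. Stich and M. Jaggi, *Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients*, arXiv:1806.00413.

[13] H. B. Keller and D. S. Cohen, *Some positone problems suggested by nonlinear heat generation*, J. Math. Mech. 16 (1967), 1361–1376.

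[14] R. D. C. Monteiro and B. F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM J. Optim. 23 (2013), 1092–1125.

[15] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[16] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[17] B. Polyak and A. Tremba, *New versions of Newton method: step-size choice, convergence domain and under-determined equations*, arXiv:1703.07810.

[18] T. Radzik, *Newton's method for fractional combinatorial optimization*, in: Proc. 33rd IEEE Symposium on Foundations of Computer Science, 1992, 659–669.

[19] A. Stewart, K. Etessami and M. Yannakakis, *Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata*, J. ACM 62 (2015), art. 30.

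[20] J. S. Vandergraft, *Newton's method for convex operators in partially ordered spaces*, SIAM J. Numer. Anal. 4 (1967), 406–432.
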